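# THE PRICE OF CHOOSING MACHINE SIZE AND STOPPING TIME TOGETHER

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a nested family of $D$ linear machines trained by gradient descent on $n$ examples with Gaussian noise of variance $\sigma^2$. Choosing the stopping time of one machine, or the size of a fully trained machine, is known to cost only $\mathcal O(\sigma^2/n)$ in generalization error. We determine the minimax cost of choosing both, up to absolute constants, in terms of $D$, the condition number $\kappa$, and the learning rate. At small learning rates, and in units of $\sigma^2/n$, an unrestricted learner pays $\ln\min\{D,\kappa\}+\ln\ln D$. A learner that selects one of the trained machines, or averages them with arbitrary data-dependent weights, pays at least order $\ln D$, even when $\kappa=2$. On well-conditioned problems, therefore, every selection criterion and every model averaging method has a worst-case cost exponentially larger than necessary. The optimal learner replaces blocks of consecutive sizes by single corrected machines before it averages.

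## 1 INTRODUCTION

A learner can limit overfitting by using fewer parameters or by training for less time. Wang and Venkatesh [11] proposed to do both at once. Their Criterion O minimizes, over size and epoch, the training error plus an effective complexity. We ask how close any learner can come to the best pair of size and epoch.

Each choice alone is well understood for linear machines. The iterates of one machine form a family of *ordered smoothers* in the sense of Kneip [6]: their hat matrices commute and increase. Fully trained nested machines form another. Bellec and Yang [2] proved that a convex combination of ordered smoothers comes within $\mathcal O(\sigma^2/n)$ of the best of them, however many there are.

For the joint choice, the best bound we know regards the $D$ sizes as unrelated ordered families and gives $\mathcal O(\sigma^2\ln D/n)$ [2, Theorem 4.1]. A logarithm is necessary for general families of linear estimators [1], but that lower bound says nothing about nested machines. In this literature, from exponential weighting [5, 7] and Q-aggregation [1, 4] to the recent work of Peng [8], the optimal rates for competing with the best member of a family, or with its convex hull, are attained by convex combinations of the members.

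In this paper we find the order of the joint cost for two kinds of learner. For unrestricted learners (Theorem 1), the dependence on $D$ at a fixed condition number falls from $\ln D$ to $\ln\ln D$, and can fall no further. For convex combinations (Theorem 2), the cost $\ln D$ is unavoidable at small learning rates. So the optimal learner must leave the convex hull of the machines with which it competes. A limitation of the convex hull has been found in a few-shot transfer problem [12]; we know of none for the tuning of linear smoothers.

The upper bound combines the analysis of Q-aggregation in [1, 2] with a new domination inequality for noncommuting training paths. The separation comes from a pair of features, the first of which changes the trained output while the second undoes the change.

## 2 THE LEARNING PROBLEM

The $n$ inputs are fixed, and the learner observes
$$y=f+\xi,\qquad \xi\sim N(0,\sigma^2I),$$
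where $f\in\mathbb R^n$ is arbitrary and unknown. The variance is known, and we scale so that $\sigma=1$.

The machine of size $d$ outputs $X_d\theta$, where $X_d$ consists of the first $d$ columns of an $n\times D$ matrix. It is trained from $\theta=0$ by gradient descent on $\frac1{2n}|y-X_d\theta|^2$ with learning rate $\epsilon$. Let $x_i$ be the $i$th column multiplied by $\sqrt{\epsilon/n}$. We call the $x_i$ *features* and their sequence a *design*. The output at epoch $t$ is $S_{d,t}y$, where
$$S_{d,t}\triangleq I-(I-K_d)^t,\qquad K_d\triangleq\sum_{i\le d}x_ix_i',\qquad 0\le d\le D,\quad 0\le t\le\infty .$$

The Gram matrix of the features is $\epsilon$ times the Hessian of the largest machine. Our only assumption concerns this matrix.

**A1** Its eigenvalues lie in $[b/\kappa,\,b]$, where $0<b\le1$ and $\kappa\ge1$.

Thus $\kappa$ bounds the condition number, and $b$ is the learning rate normalized by the curvature. By interlacing, $K_d$ has exactly $d$ nonzero eigenvalues, all in $[b/\kappa,b]$. The matrices $K_d$ need not commute.

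## 3 THE PRICE OF SELECTION

A learner is a measurable map $\hat f(y)$, which may depend on the design. Its mean squared error on fresh responses at the same inputs is $1+\frac1n\mathbb E|\hat f-f|^2$. We therefore work with the risk $\mathbb E|\hat f-f|^2$, one unit of which is $\sigma^2/n$ of generalization error. Write
$$R(S)\triangleq\mathbb E|Sy-f|^2=|(I-S)f|^2+\|S\|_F^2,\qquad R^*(f)\triangleq\min_{d,t}R(S_{d,t}).$$
The *price* of choosing size and epoch is
$$\Pi(D,\kappa,b)\triangleq\sup_{\text{designs}}\ \inf_{\hat f}\ \sup_f\ \bigl\{\mathbb E|\hat f-f|^2-R^*(f)\bigr\},$$
where the first supremum is over all $n$ and all designs with at most $D$ features that satisfy A1.

A *mixture* is a learner of the form $\sum_{d,t}\pi_{d,t}(y)S_{d,t}y$, with nonnegative weights that sum to one. Every rule that selects a size and an epoch is a mixture. Restricting the infimum to mixtures defines $\Pi_{\rm mix}(D,\kappa,b)\ge\Pi(D,\kappa,b)$.

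*On notation:* Primes denote transposes and $\preceq$ is the semidefinite order. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|B\|_f^2\triangleq\|B\|_F^2+|Bf|^2$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

Two standard facts recur. The first is the identity
$$F^t-G^t=\sum_{s=0}^{t-1}F^{t-1-s}(F-G)G^s=\sum_{s=0}^{t-1}G^{t-1-s}(F-G)F^s. \tag{1}$$
The second is Fano's inequality. If one of $N$ laws is chosen uniformly, and each has Kullback–Leibler divergence at most $\mathcal I$ from a common law, then any randomized guess of the choice is correct with probability at most $(\mathcal I+\ln2)/\ln N$.

## 4 UNRESTRICTED LEARNERS

**Theorem 1** *For all $D\ge1$, $\kappa\ge1$ and $0<b\le1$,*
$$\Pi(D,\kappa,b)\asymp\ln\bigl(e\min\{D,\kappa\}\bigr)+\ln\ln\bigl(e\min\{D,1/b\}\bigr).$$

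We prove the upper bound in Sections 4.1 and 4.2 and the lower bound in Section 4.3.

### 4.1 Averaging over Training Paths

A *path* is a set of matrices $\{I-HF^t:t_-\le t\le t_+\}$, where $0\preceq F\preceq I$, $\frac12I\preceq H\preceq I$, and $t_+=\infty$ is allowed. The matrices $H$ and $F$ need not commute.

Given a finite union of paths, its *Q-aggregate* [1, 4] is $\hat f=S_{\hat\pi}y$. Here $S_\pi=\int S\,d\pi$, and $\hat\pi$ minimizes
$$\tfrac12|y-S_\pi y|^2+\int\Bigl(\tfrac12|y-Sy|^2+2\operatorname{tr}S\Bigr)d\pi \tag{2}$$
over probability measures on the union. A minimizer exists by compactness, and $\hat f$ is unique by strict convexity.

We shall count paths as follows. If points of a normed space satisfy $\|p_i-p_j\|^2\ge\eta^2|i-j|$, then for every point $p$,
$$\sum_i e^{-c\|p_i-p\|^2}\le C(1+\eta^{-2}). \tag{3}$$
Indeed, if $p_j$ is nearest to $p$, then $\|p_i-p\|\ge\frac12\|p_i-p_j\|$, and we may sum a geometric series.

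The next lemma adapts [2, Theorem 4.1] to allow the factor $H$ and to discount distant paths.

**Lemma 1** *For every $\bar S$ in a finite union of paths $\mathcal P_i$, the Q-aggregate satisfies*
$$\mathbb E|\hat f-f|^2\le R(\bar S)+C+C\ln\sum_i\exp\bigl\{-c\operatorname{dist}_F(\bar S,\mathcal P_i)^2\bigr\}.$$

PROOF: Write $B=S-\bar S$ and $L(B)=\xi'By-\operatorname{tr}B$. The derivative of (2) at $\hat\pi$ toward the point mass at $\bar S$ is nonnegative. With $v=\hat f-\bar Sy$, this says
$$|v|^2-2\langle y-\bar Sy,v\rangle\le-\int\bigl(2\operatorname{tr}B+\tfrac12|By|^2\bigr)d\hat\pi .$$
Adding $2\langle\xi,v\rangle$ to both sides gives, as in [1, 2],
$$|\hat f-f|^2-|\bar Sy-f|^2\le\sup_S\bigl\{2L(B)-\tfrac12|By|^2\bigr\}. \tag{4}$$
Diagonalizing $B+B'$ and $B'B$, respectively, and evaluating the Gaussian integrals yields
$$\begin{aligned}\mathbb E\,e^{\lambda L(B)}&\le e^{2\lambda^2\|B\|_f^2}&&\text{if }|\lambda|\,\|B\|\le\tfrac14,\\ \mathbb E\,e^{-\lambda|By|^2}&\le e^{-\lambda\|B\|_f^2/2}&&\text{if }0\le\lambda\|B\|^2\le\tfrac12 .\end{aligned} \tag{5}$$
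In particular, $L(B)$ has $\psi_1$ (subexponential) norm at most $C\|B\|_f$.

Fix a path and put $\rho(s,t)=\|F^s-F^t\|_f$. The $\|\cdot\|_f$-distance between the corresponding points of the path lies between $\rho/2$ and $\rho$. Diagonalizing $F$ shows that
$$\rho(s,t)^2+\rho(t,u)^2\le\rho(s,u)^2\qquad(s\le t\le u).$$
Cut the epochs greedily, from the left, into maximal intervals of $\rho$-diameter at most one, called cells. The left endpoints of the $i$th and $j$th cells satisfy $\rho^2\ge|i-j|$. The same procedure cuts a cell into at most $1+\eta^{-2}$ intervals of diameter at most $\eta$.

For a cell $[t_0,t_1]$ with first matrix $S_0$, let
$$\Xi=\sup_{S\text{ in the cell}}\bigl\{2|L(S-S_0)|+\tfrac12|(S-S_0)y|^2\bigr\}.$$
We claim that $\|\Xi\|_{\psi_1}\le C$. For the first term we use the entropy bound [10, Corollary 2.2.5]. It states that if the increments of a process have $\psi_1$ norm at most $C\rho$, then its oscillation has $\psi_1$ norm at most $C\int_0^{\rm diam}\ln(1+\mathcal N(\eta))\,d\eta$, where $\mathcal N$ is the packing number. Here $\mathcal N(\eta)\le1+\eta^{-2}$, so the integral is bounded. The second term is at most $|(F^{t_0}-F^{t_1})y|^2$. This is the squared length of a Gaussian vector, with mean at most one, so its $\psi_1$ norm is also bounded.

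With $B_0=S_0-\bar S$, the supremum in (4) over the cell is at most $2L(B_0)-\frac14|B_0y|^2+\Xi$. Since $\|B_0\|\le2$, Hölder's inequality and (5) give, for a small absolute $\lambda>0$,
$$\mathbb E\exp\bigl\{\lambda\bigl(2L(B_0)-\tfrac14|B_0y|^2+\Xi\bigr)\bigr\}\le Ce^{(24\lambda^2-\lambda/8)\|B_0\|_f^2}\le Ce^{-2c\|B_0\|_f^2}.$$
On the path $\mathcal P_i$ we have $\|B_0\|_f\ge\operatorname{dist}_F(\bar S,\mathcal P_i)$. By (3) with $\eta=\frac12$, the sum of these bounds over its cells is at most $C\exp\{-c\operatorname{dist}_F(\bar S,\mathcal P_i)^2\}$. The lemma follows from $\mathbb E\max_jY_j\le\lambda^{-1}\ln\sum_j\mathbb Ee^{\lambda Y_j}$. ▌

Paths of different sizes are separated by rank. For $d<j$, the Eckart–Young theorem gives
$$\|S_{j,t}-S_{d,s}\|_F^2\ge(j-d)\bigl[1-(1-b/\kappa)^t\bigr]^2 . \tag{6}$$
Apply Lemma 1 to the $D+1$ paths $\{S_{d,t}:1\le t\le\infty\}$, which contain all the trained machines. Their points nearest to $\bar S$ satisfy the hypothesis of (3) with $\eta=b/\kappa$. The sum in the lemma is thus at most $\min\{D+1,C\kappa^2/b^2\}$, and
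$$\Pi\le\Pi_{\rm mix}\le C\ln\bigl(e\min\{D,\kappa/b\}\bigr). \tag{7}$$

### 4.2 One Corrected Machine for Many Sizes

Early in training, about $(tb)^{-2}$ consecutive sizes lie within unit Frobenius distance of one another, although their biases may be very different. We show that one matrix can stand in for all of them. It trains the smallest machine and then applies a fixed linear correction to the residual. Set $K_j=K_D$ for $j>D$.

**Lemma 2** *Let $m,T\ge1$ be integers with $\tau\triangleq Tb\le\frac18$. Put $F=I-K_d$ and*
$$Z\triangleq\sum_{s=-T}^{T-1}F^s(K_{d+m}-K_d)F^s .$$
*Then $0\preceq Z\preceq3\tau I$ and $\operatorname{tr}Z\le3\tau m$. Moreover, for every $f$, every $t\le T$ and every $d\le j\le d+m$,*
$$R\bigl(S_{d,t}+ZF^t\bigr)\le R(S_{j,t})+15\tau^2m .$$

PROOF: The matrix $K_{d+m}-K_d$ has norm at most $b$ and rank at most $m$. Also $\|F^s\|^2\le(1-\tau)^{-2}\le\frac32$ for $|s|\le T$. This gives the bounds on $Z$.

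We first show that the corrected machine has no more bias than $S_{j,t}$. Put $E=K_j-K_d$, $G=F-E$ and $r=F^tf$, and define
$$h_s=|E^{1/2}F^sr|,\qquad p_s=|E^{1/2}G^sr| .$$
Since $\|G\|\le1$ and $\|E\|\le b$, identity (1) gives $p_s\le h_s+b\sum_{0\le i<s}h_i$. Hence
$$\sum_{s=0}^{T-1}p_s^2\le(1+\tau)^2\sum_{s=0}^{T-1}h_s^2 .$$
Identity (1) also gives $G^tf=r-\sum_{s=0}^{t-1}G^sEF^{-1-s}r$. By the Cauchy–Schwarz inequality and $2uv\le u^2+v^2$,
$$|G^tf|^2\ge|r|^2-2\sum_{s=0}^{t-1}p_sh_{-1-s}\ge|r|^2-(1+\tau)\sum_{s=-T}^{T-1}h_s^2\ge|r|^2-(1+\tau)\,r'Zr .$$
Now $(1+\tau)Z\preceq(2-3\tau)Z\preceq2Z-Z^2$. Therefore $|G^tf|^2\ge|(I-Z)F^tf|^2$, which is the squared bias of the corrected machine.

For the variance, note that $\|S_{d,t}\|\le\tau$, and that $\|S_{d,t}\|_F\le\|S_{j,t}\|_F$ by Weyl's monotonicity theorem. Thus
$$\|S_{d,t}+ZF^t\|_F^2\le\|S_{d,t}\|_F^2+2\tau\operatorname{tr}Z+\operatorname{tr}Z^2\le\|S_{j,t}\|_F^2+15\tau^2m .\qquad ▌$$

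We apply the lemma on dyadic time scales. Let $T_0=\infty$ and $T_k=\lfloor2^{-k-2}/b\rfloor$ for $k\ge1$. Let $\ell$ be the least $k\ge1$ for which $4^k>D$ or $T_k=0$, so that
$$\ell\le C\ln\bigl(e\min\{D,1/b\}\bigr).$$
Put $Z_{d,0}=0$. For $1\le k<\ell$, let $Z_{d,k}$ be the matrix of Lemma 2 with $m=4^k$ and $T=T_k$. Then $\tau^2m\le\frac1{16}$.

**Criterion B** *Output the Q-aggregate of the single matrix $2T_\ell K_D$ together with the paths*
$$\bigl\{I-(I-Z_{d,k})(I-K_d)^t:\ T_{k+1}<t\le T_k\bigr\},$$
*where the level $k$ runs from $0$ to $\ell-1$ and $d$ runs over the multiples of $4^k$ in $[0,D]$.*

This collection contains a matrix $\bar S$ with $R(\bar S)\le R^*(f)+1$. If the optimal epoch exceeds $T_1$, the optimal machine itself belongs to level $0$. If the epoch lies in $(T_{k+1},T_k]$ with $1\le k<\ell$, round the optimal size down to a multiple of $4^k$ and use Lemma 2. If it is at most $T_\ell$, take $\bar S=2T_\ell K_D$. This is the optimal machine when $T_\ell=0$, and otherwise it is the matrix of Lemma 2 with $d=0$ and $m=D$.

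It remains to bound the sum in Lemma 1. On level $k$, every correction has Frobenius norm at most one, because $\operatorname{tr}Z^2\le9\tau^2m$. Also $tb>2^{-k-3}$, so that
$$1-(1-b/\kappa)^t\ge2^{-k-4}/\kappa .$$
Take the point nearest to $\bar S$ on each path of this level and remove its correction. By (6), the resulting matrices satisfy the hypothesis of (3) with $\eta=1/(16\kappa)$. Each level therefore contributes at most $C\kappa^2$ to the sum, and Criterion B satisfies
$$\mathbb E|\hat f-f|^2\le R^*(f)+C\ln(e\kappa\ell).$$
This proves the upper bound of Theorem 1 when $\kappa\le D$. When $\kappa>D$, use (7).

### 4.3 Lower Bounds

We give three bounds. The second and third require a parameter $N$ to exceed an absolute constant, and the first covers the remaining cases.

*A constant.* We use the argument of Brown and Low [3]. With $n=D=1$ we have $R^*(0)=0$ and $R^*(2)\le1$. If the risk at $f=0$ is at most $1/100$, then the Cauchy–Schwarz inequality bounds the mean of $\hat f$ at $f=2$ by $e^2/10$. The risk there then exceeds $3/2$. Hence $\Pi\ge1/100$.

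*The condition number.* Let $N$ be the largest integer with $2N^5\le\min\{D,\kappa\}$. Take orthonormal vectors $e_0,u_1,z_1,\dots,u_N,z_N$, put $\omega^2=b/(4N)$, and let
$$x_{2j-1}=\omega\bigl(e_0+N^{-1}u_j+N^{-2}z_j\bigr),\qquad x_{2j}=\omega\bigl(e_0-N^{-1}u_j+N^{-2}z_j\bigr).$$
The first $d$ features have Gram matrix $\omega^2(\mathbf 1\mathbf 1'+E_d)$, with $2N^{-4}I\preceq E_d\preceq2N^{-2}I$. So A1 holds.

Put $\alpha^2=\frac18\ln N$. For odd $d=2j-1$ in $[N,2N)$, consider the target
$$f_d=\frac{\alpha N^2}{\omega d}\sum_{i\le d}x_i=\alpha N^2e_0+\frac{\alpha N}{d}u_j+\frac\alpha d(2z_1+\dots+2z_{j-1}+z_j).$$
There are at least $\lfloor N/2\rfloor$ such targets, at mutual distances between $\alpha/\sqrt2$ and $2\alpha$. By Fano's inequality, the target nearest to $\hat f$ is the wrong one with average probability at least $\frac12$. Every learner thus has risk at least $\alpha^2/16$ at some $f_d$.

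On the other hand, $f_d$ is almost an eigenvector of $K_d$. The form of the Gram matrix gives
$$|K_df_d-\omega^2d\,f_d|\le\frac{\alpha N^2}{\omega d}\cdot\omega\sqrt{2d}\cdot\omega^2|E_d\mathbf 1|\le3\alpha\omega^2 .$$
Take $t=\lceil3\ln N/(\omega^2N)\rceil$. Identity (1) with $G=(1-\omega^2d)I$ yields
$$|(I-K_d)^tf_d|\le N^{-3}|f_d|+3\alpha/d=o(1).$$
All eigenvalues of $K_d$ but one are at most $2\omega^2N^{-2}$, so
$$\|S_{d,t}\|_F^2\le1+d(2t\omega^2N^{-2})^2=1+o(1).$$
Thus $R^*(f_d)\le1+o(1)$ as $N\to\infty$, uniformly in $b$. It follows that $\Pi\ge c\ln\min\{D,\kappa\}$.

*The iterated logarithm.* We hide a weak signal at an unknown scale, as in adaptive testing [9]. Let $x_i=\sqrt b\,e_i$, with $e_i$ the coordinate vectors. Then $S_{d,t}=[1-(1-b)^t]P_d$, where $P_d$ projects onto the first $d$ coordinates. Put
$$N=\lfloor\log_{16}\min\{D,1/b\}\rfloor,\qquad\alpha^2=\tfrac1{400}\ln N,\qquad d_k=4^{N+k},\qquad v_k=\alpha/\sqrt{d_k}.$$
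Draw $k$ uniformly from $\{1,\dots,N\}$, and then draw $f$ from the centered Gaussian law with covariance $v_kP_{d_k}$.

For large $N$ we have $2b\le v_k\le\frac12$. So some epoch has $s=1-(1-b)^t\in[v_k/2,v_k]$. Given $k$, the mean of $R(sP_{d_k})-|f|^2$ is $d_k[s^2(1+v_k)-2sv_k]\le-\alpha^2/2$. Hence
$$\mathbb ER^*(f)\le\mathbb E|f|^2-\alpha^2/2 .$$

The Bayes risk is $\mathbb E|f|^2-\mathbb E|\mu|^2$, where $\mu=\sum_kp_k\frac{v_k}{1+v_k}P_{d_k}y$ and $p_k$ is the posterior probability of $k$. With $Y=\max_k|P_{d_k}y|^2/d_k$,
$$|\mu|^2\le\alpha^2Y\sum_{k,l}p_kp_l2^{-|k-l|}\le3\alpha^2Y\max_kp_k .$$
Given $k$, the coordinates of $y$ are independent centered Gaussians of variance at most $\frac32$. Since $\chi^2_d/d$ has mean one and variance $2/d$, we get $\mathbb EY^2\le\frac92(1+\sum_k2/d_k)\le9$.

Each conditional law of $y$ has divergence at most $d_kv_k^2/4=\alpha^2/4$ from the standard Gaussian. Fano's inequality therefore gives $\mathbb E\max_kp_k\le\frac1{1600}+o(1)$. By Cauchy–Schwarz, $\mathbb E|\mu|^2\le\alpha^2/4$ for large $N$. Thus $\Pi\ge\alpha^2/4\ge c\ln\ln\min\{D,1/b\}$, which completes the proof of Theorem 1. ▌

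### 4.4 Relation with Ordered Smoothers

For ordered smoothers, Kneip [6] showed that minimizing Mallows' $C_p$ gives risk at most $R^*+C\sqrt{R^*}+C$. The second construction above shows that no such inequality holds for size and time together, whatever the learner. In that construction the features all have the same length and $R^*\le2$, yet a risk of order $\ln D$ is unavoidable.

## 5 MIXTURES OF TRAINED MACHINES

Criterion B uses matrices that gradient descent never produces. We now show that this is necessary.

**Theorem 2** *For all $D\ge1$, $\kappa\ge2$ and $0<b\le1$,*
$$\Pi_{\rm mix}(D,\kappa,b)\asymp\ln\bigl(e\min\{D,\kappa/b\}\bigr).$$

The upper bound is (7), and Theorem 1 gives $\Pi_{\rm mix}\ge c\ln(e\min\{D,\kappa\})$. It therefore suffices to prove, for some absolute $C_0$ and all large $N$, that
$$\Pi_{\rm mix}(N^{C_0},2,b)\ge\tfrac14\ln N-C\qquad\text{whenever }b\le N^{-2}. \tag{8}$$
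We may then take $N$ to be the integer part of a small fixed power of $\min\{D,1/b\}$.

Throughout this section
$$T=\lfloor1/(Nb)\rfloor\ge N,\qquad\tau=Tb\in[\tfrac1{2N},\tfrac1N].$$
Order symbols refer to $N\to\infty$ and are uniform in $b\le N^{-2}$.

### 5.1 A Switch

We construct a small design in which one feature moves the output at epoch $T$ and the next moves it back.

**Lemma 3** *There is an absolute constant $k$ such that, for large $N$, there exist $k+3$ features in $\mathbb R^{k+3}$, with Gram spectrum in $[0.55b,b]$, and a vector $g$ with $|g|\le N^C$, having the following property. Let $A=S_{k+1,T}$, $r=(I-A)g$, and $B_i=S_{k+1+i,T}-A$ for $i=1,2$. Then*
$$|B_1g|=1,\qquad|B_2g|+|B_1r|+|B_2r|\le N^{-2},\qquad\langle r,B_2g\rangle=0\le\langle r,B_1g\rangle .$$

PROOF: We reduce the requirements to conditions on a polynomial of degree at most $k$, and then choose $k$ and the polynomial.

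*The features.* Let $e_0,\dots,e_k,z,\bar z$ be orthonormal, and put $\delta=N^{-4}$ and $\gamma=b/(10k)$. The first $k+1$ features are $\sqrt{a_j}\,e_j$, where
$$1-a_j=(1-0.6b)(1-\gamma)^j,$$
so that $0.6b\le a_j\le0.7b$. The last two are $x=(w+\bar w)/\sqrt2$ and $(w-\bar w)/\sqrt2$, where
$$w=\sqrt b\,\Bigl(\sqrt{0.8}\,z+\delta\sum_je_j\Bigr),\qquad\bar w=\sqrt{0.6b}\,\bar z .$$
Then $K_{k+3}=\operatorname{diag}(a_0,\dots,a_k,0.8b,0.6b)+\mathcal O(\delta b)$, which gives the claim about the spectrum.

Write $F=I-K_{k+1}$. We have $B_1=F^T-(F-xx')^T$. On the invariant subspace $\bar z^\perp$, we have $B_2=F^T-(F-ww')^T$.

*The vector.* Let $p$ range over a bounded set of polynomials of degree at most $k$, and expand
$$h(s)\triangleq(1-0.6b)^s\,p\Bigl(\frac{1-(1-\gamma)^s}{\gamma T}\Bigr)=\sum_{j=0}^kc_j(1-a_j)^s .$$
Here $c_j=\mathcal O(N^k)$, and $h(s)=p(s/T)+\mathcal O(\tau)$ for $0\le s<2T$. Take $g=\delta^{-1}\sum_jc_je_j$, to be normalized at the end. Then
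$$w'F^sg=\sqrt b\,h(s),\qquad x'F^sg=\sqrt{b/2}\,h(s).$$

*The dynamics.* Consider sequences indexed by $0\le s<T$. Give them the inner product $(\phi,\psi)=T^{-1}\sum_s\phi(s)\psi(s)$, and define the running sum $(\Sigma\phi)(s)=T^{-1}\sum_{i<s}\phi(i)$.

For $v\in\{w,x\}$, let $\phi(s)=v'(F-vv')^sg$. By (1),
$$F^sg-(F-vv')^sg=\sum_{i<s}F^{s-1-i}v\,\phi(i). \tag{9}$$
Multiplying by $v'$ shows that $\phi$ is the image of the sequence $(v'F^sg)$ under $\Psi_v=(I+\Lambda_v)^{-1}$, where
$$(\Lambda_v\phi)(s)=\sum_{i<s}(v'F^{s-1-i}v)\,\phi(i).$$
Since $F$ fixes $z$ and $\bar z$,
$$F^sv=v+\mathcal O(\delta\sqrt b),\qquad\Lambda_w=\tau\bigl(0.8\,\Sigma+\mathcal O(\delta^2)\bigr),\qquad\Lambda_x=\tau\bigl(0.7\,\Sigma+\mathcal O(\delta^2)\bigr).$$
Consequently, in operator norm, $\Psi_w=I+o(1)$ and
$$\Theta\triangleq\frac{10}\tau(\Psi_x-\Psi_w)=\frac{10}{\tau}\Psi_x(\Lambda_w-\Lambda_x)\Psi_w=\Sigma+o(1).$$

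Let $h^0(s)=h(s)$, $h^1(s)=h(T+s)$ and $\tilde h(s)=h(2T-1-s)$. Equation (9) at $s=T$ gives
$$\begin{aligned}B_2g&=\tau\bigl[(1,\Psi_wh^0)\,w/\sqrt b+\mathcal O(\delta)\bigr],&\quad\langle r,B_2g\rangle&=\tau\,(\tilde h,\Psi_wh^0),\\ B_1g&=\tau\bigl[(1,\Psi_xh^0)\,x/\sqrt{2b}+\mathcal O(\delta)\bigr],&\quad\langle r,B_1g\rangle&=\tfrac\tau2\,(\tilde h,\Psi_xh^0).\end{aligned}$$
The formulas for $B_2r$ and $B_1r$ are those on the left with $h^1$ in place of $h^0$. It is therefore enough to arrange that
$$(1,\Psi_wh^0)=(1,\Psi_wh^1)=(1,\Theta h^1)=0, \tag{10}$$
$$(\tilde h,\Psi_wh^0)=0,\qquad(1,\Theta h^0)\le-c,\qquad(\tilde h,\Theta h^0)>0. \tag{11}$$
Indeed, these give $\langle r,B_2g\rangle=0\le\langle r,B_1g\rangle$ and $|B_1g|\asymp\tau^2$, while $B_2g$, $B_1r$ and $B_2r$ are $\mathcal O(\tau\delta)$. Since $\delta/\tau=\mathcal O(N^{-3})$, dividing $g$ by $|B_1g|$ then proves the lemma.

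*The polynomial.* As $N\to\infty$, the three linear functionals in (10) converge to
$$\int_0^1p,\qquad\int_1^2p,\qquad\int_1^2(2-s)p(s)\,ds. \tag{12}$$
With $P(s)=\int_0^sp$, the three quantities in (11) converge to
$$\int_0^1p(2-s)p(s)\,ds,\qquad\int_0^1P,\qquad\int_0^1p(2-s)P(s)\,ds. \tag{13}$$
For fixed $k$ the convergence is uniform on bounded sets. All six limits are continuous on $L^2[0,2]$.

Let $Q(s)=6s^2-6s+1$. For $|\lambda|\le1$, define $p_\lambda\in L^2[0,2]$ by
$$p_\lambda(s)=2s-1+\lambda Q(s),\qquad p_\lambda(2-s)=Q(s)\qquad(0\le s<1).$$
At $p_\lambda$ the functionals (12) vanish, and the quantities (13) equal $\lambda/5$, $-1/6$ and $1/30$.

The functionals (12) are linearly independent, so we may fix three polynomials dual to them. Approximate $p_0$ and $p_1$ in $L^2$ by polynomials, and subtract small multiples of the dual polynomials so that (12) again vanishes. Replace $p_\lambda=p_0+\lambda(p_1-p_0)$ by the resulting segment of polynomials. We choose the approximation so close that the quantities (13) change by less than $1/100$ for $|\lambda|\le1$. Let $k$ bound the degrees of all the polynomials used. It does not depend on $N$ or $b$.

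For large $N$, subtracting further $o(1)$ multiples of the dual polynomials from $p_0$ and $p_1$ makes (10) hold exactly along the segment. The two inequalities in (11) hold throughout the segment. Finally, $(\tilde h,\Psi_wh^0)$ is negative at $\lambda=-1$ and positive at $\lambda=1$, so it vanishes in between. ▌

### 5.2 Many Switches and a Clock

We prove (8) with $N$ copies of the switch, one of which ought to be left on. Extra coordinates, which we call the clock, make it unprofitable to stop far from epoch $T$.

*The design.* Take $N$ orthogonal copies of $\mathbb R^{k+3}$ and $m+1$ further unit vectors $e_1,\dots,e_m,e_*$, orthogonal to the copies and to one another. Define $a$ by $(1-a)^2=1-b$, so that $b/2\le a\le0.55b$. List the features in this order:

1. the first $k+1$ features of every copy;
2. the features $\sqrt a\,e_1,\dots,\sqrt a\,e_m$;
3. the feature $\sqrt b\,e_*$, whose index we call $d_0$;
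4. the last two features of copy $1$, then those of copy $2$, and so on.

The Gram spectrum lies in $[a,b]$, so A1 holds with $\kappa=2$.

*The target.* Put $\alpha^2=\frac12\ln N$ and multiply the vectors $g,r$ of Lemma 3 by $\alpha$. Write $v=B_1g$ and $q=\langle r,v\rangle$, so that $|v|=\alpha$ and $q\ge0$.

Draw $J$ uniformly from $\{1,\dots,N\}$. The target $f$ equals $g+v$ in copy $J$ and $g$ in the other copies. On the clock it equals $Me_*$, where
$$2\rho^3M^2=(1-\rho)m,\qquad\rho\triangleq(1-a)^T,\qquad1-\rho\asymp1/N .$$
Let $W=(|f_{\rm sw}|+|y_{\rm sw}|)\,|y_{\rm sw}|$, where the subscript denotes restriction to the $N$ copies. Then $\mathbb EW^2\le N^C$, whatever $m$ is. Choose $m$ to be a fixed power of $N$ so large that $M\ge N$ and $M^2\ge N^2\,\mathbb EW^2$. The number of features is then at most $N^{C_0}$.

*Linearization.* Put $\bar S=S_{d_0,T}$ and
$$\Gamma_{d,t}\triangleq\langle f-\bar Sy,\,(S_{d,t}-\bar S)y\rangle .$$
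By convexity, every mixture satisfies
$$|\hat f-f|^2\ge|\bar Sy-f|^2-2\sum_{d,t}\pi_{d,t}\Gamma_{d,t}. \tag{14}$$

*Epochs other than $T$.* Let $\chi=\sum_{i\le m}\xi_i^2$, and set
$$U=\bigl(M-(1-\rho^2)y_*\bigr)y_*,\qquad V=2\rho U-(1-\rho)\chi .$$
By the choice of $M$, we have $V=2\rho(U-\rho^2M^2)-(1-\rho)(\chi-m)$. Hence $\mathbb EV^2=\mathcal O(M^2)$.

Suppose first that $d\ge d_0$, and put $u=\rho-(1-a)^t$. The clock contributes exactly $Vu-Uu^2$ to $\Gamma_{d,t}$. Every nonzero eigenvalue of $K_d$ has the form $1-(1-a)^\nu$ with $1\le\nu\le2$, so $\|S_{d,t}-S_{d,T}\|\le2|u|$. The copies therefore contribute at most $\Gamma_{d,T}+2W|u|$.

Suppose next that $d<d_0$. Then $S_{d,t}e_*=0$, and any fitting of $e_1,\dots,e_m$ only lowers $\Gamma_{d,t}$. So the clock contributes at most $Vu-Uu^2$ with $u=\rho-1$. The copies contribute at most $W\le CNW|u|$.

Since $\Gamma_{d_0,T}=0$, in both cases
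$$\Gamma_{d,t}\le\Gamma_{\max\{d,d_0\},T}+\Xi,\qquad\Xi\triangleq\max_{|u|\le1}\bigl\{(|V|+CNW)|u|-Uu^2\bigr\}. \tag{15}$$
When $|\xi_*|\le M/4$ we have $U\ge M^2/2$, and so $\Xi\le(|V|+CNW)^2/(2M^2)$. The complementary event has probability at most $2e^{-M^2/32}$, while $\mathbb E\,\Xi^2=\mathcal O(M^4)$. It follows that $\mathbb E\,\Xi=\mathcal O(1)$.

*The epoch $T$.* For $d\ge d_0$, the matrix $S_{d,T}-\bar S$ vanishes on the clock. On each copy it equals $0$, $B_1$ or $B_2$, and it equals $B_1$ on at most one copy. That copy is $J$ precisely when $d=d_J\triangleq d_0+2J-1$.

Within a copy write $f=g+\beta$ and $y=g+\zeta$, so that $\beta=v$ in copy $J$ and $\beta=0$ elsewhere. Let $Y$ be $\alpha$ plus the largest value of $|\zeta|$ over the copies. Then $\mathbb EY^2=\mathcal O(\ln N)$. A copy carrying $B_i$ contributes to $\Gamma_{d,T}$ the amount
$$\langle r+\beta,B_ig\rangle+\langle B_ir+B_i\beta,\zeta\rangle-\langle A\zeta,B_ig+B_i\zeta\rangle .$$
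We have $\|A\|,\|B_i\|\le\tau\le1/N$. By Lemma 3, the contribution is

- $\mathcal O(Y^2/N^2)$ for $B_2$ on a copy other than $J$;
- $\mathcal O(Y^2/N)$ for $B_2$ on copy $J$;
- $q+\langle\beta,v\rangle+\mathcal O(Y^2/N)$ for $B_1$.

Summing over the copies and using $q\ge0$, we obtain
$$\Gamma_{d,T}\le q+\alpha^2\mathbf 1\{d=d_J\}+\mathcal O(Y^2/N). \tag{16}$$
The same estimates give
$$\Gamma_{d_J,T}=q+\alpha^2+\mathcal O(Y^2/N),\qquad|(S_{d_J,T}-\bar S)y|^2=\alpha^2+\mathcal O(Y^2/N).$$

*Comparison.* Averaging over $J$ and the noise, the last display yields
$$\mathbb ER^*(f)\le\mathbb ER(S_{d_J,T})=\mathbb ER(\bar S)-2q-\alpha^2+o(1).$$
By (14)–(16), every mixture has
$$\mathbb E|\hat f-f|^2\ge\mathbb ER(\bar S)-2q-2\alpha^2\,\mathbb E\sum_t\pi_{d_J,t}-\mathcal O(1).$$
Drawing a size according to the weights is a randomized guess of $J$. Given $J$, the law of $y$ has divergence $\alpha^2/2=\frac14\ln N$ from the law in which no copy receives $v$. By Fano's inequality,
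$$\mathbb E\sum_t\pi_{d_J,t}\le\frac14+\frac{\ln2}{\ln N}.$$
The mixture's risk thus exceeds $R^*(f)$ on average by at least $\alpha^2/2-\mathcal O(1)$. This proves (8), and with it Theorem 2. ▌

### 5.3 Relation with Criterion O

In our model, substitute the known noise variance for the empirical variance ratios in the effective complexity of [11]. Criterion O then minimizes $|y-S_{d,t}y|^2+2\operatorname{tr}S_{d,t}$, which is Mallows' $C_p$. For each fixed pair $(d,t)$ this is unbiased for the risk, up to an additive constant.

The optimality argument in [11] evaluates such an identity at the selected pair, and arrives at a remainder that can be $o(1/n)$. Its sampling assumptions differ from ours, but in the Gaussian linear model that step fails. By Theorem 1, no learner has a remainder of order $o(1/n)$ uniformly in the target.

Theorem 2 shows that no change of penalty reaches the optimal order either. Take $\kappa=2$ and $b\le1/D$. Then every rule for selecting or averaging these machines, including cross-validation, exponential weighting and Q-aggregation, loses at least $c\sigma^2\ln D/n$ on some problem. Criterion B loses $\mathcal O(\sigma^2\ln\ln D/n)$ on all of them.

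## 6 CONCLUSIONS

The stopping time of one machine and the size of a fully trained machine can each be chosen at a bounded price, but the pair cannot. When the number of features is unrestricted and $\kappa\ge2$, our results read
$$\Pi\asymp\ln\kappa+\ln\ln(e/b),\qquad\Pi_{\rm mix}\asymp\ln\kappa+\ln(1/b).$$
Ill conditioning costs both kinds of learner a logarithm. A small learning rate costs a mixture another logarithm, because it produces many barely trained machines that are close as matrices but differ in bias. One corrected machine can replace a whole block of these, and only an iterated logarithm remains.

The bounds are worst-case over designs, and we have not optimized the constants. They concern linear machines, fixed inputs and Gaussian noise of known variance. Whether the same orders hold for the nonlinear machines and random inputs of [11] remains open.

## References

[1] P. C. Bellec, "Optimal bounds for aggregation of affine estimators," *Annals of Statistics*, vol. 46, no. 1, pp. 30–59, 2018.

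[2] P. C. Bellec and D. Yang, "The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers," in *Proceedings of ICML*, 2020. arXiv:1905.12517.

[3] L. D. Brown and M. G. Low, "A constrained risk inequality with applications to nonparametric functional estimation," *Annals of Statistics*, vol. 24, no. 6, pp. 2524–2535, 1996.

[4] D. Dai, P. Rigollet, L. Xia, and T. Zhang, "Aggregation of affine estimators," *Electronic Journal of Statistics*, vol. 8, pp. 302–327, 2014.

[5] A. S. Dalalyan and J. Salmon, "Sharp oracle inequalities for aggregation of affine estimators," *Annals of Statistics*, vol. 40, no. 4, pp. 2327–2355, 2012.

[6] A. Kneip, "Ordered linear smoothers," *Annals of Statistics*, vol. 22, no. 2, pp. 835–866, 1994.

[7] G. Leung and A. R. Barron, "Information theory and mixing least-squares regressions," *IEEE Transactions on Information Theory*, vol. 52, no. 8, pp. 3396–3410, 2006.

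[8] J. Peng, "Optimal rates for aggregation of affine estimators," arXiv:2609.07166, 2026.

[9] V. G. Spokoiny, "Adaptive hypothesis testing using wavelets," *Annals of Statistics*, vol. 24, no. 6, pp. 2477–2498, 1996.

[10] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. New York: Springer-Verlag, 1996.

[11] C. Wang and S. S. Venkatesh, "Criteria for specifying machine complexity in learning," in *Proceedings of COLT*, 1995.

[12] T. Wegel, F. Di Gennaro, G. So, and F. Yang, "Hedging on the frontier: Learning new tasks with few samples," arXiv:2605.30997, 2026.
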